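\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{A vector-contraction inequality and a Bernoulli theorem for arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The contraction inequality is extended to Lipschitz maps whose domain and range
are both vector spaces, each with an arbitrary norm. The Rademacher variables are
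replaced by bounded random vectors adapted to the norm, such as uniform unit
vectors or Haar unitary matrices, and the best constant of every map is determined
up to a universal factor. The inequality is derived from a dimension-free extension
of the Bernoulli theorem of Bednorz and Lata\l a to these random vectors, which
contains a noncommutative Bernoulli theorem. Applications are given to functions of
matrices and to random Fourier series on non-abelian groups.
\end{abstract}

\section{Introduction}

Uniform bounds on the estimation error of a learning algorithm are commonly
expressed in terms of Rademacher averages \cite{BM}, and contraction inequalities
serve to remove nonlinear functions from these averages. For a class $\F$ of
functions $f:\mathcal{X}\rightarrow \R^{K}$, a sample $(x_{1},...,x_{n})$ and
$L$-Lipschitz functions $h_{i}:\R^{K}\rightarrow \R$, Maurer \cite{Maurer} proved
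that
\begin{equation}
\E\sup_{f\in \F}\sum_{i}\epsilon _{i}h_{i}(f(x_{i}))\leq \sqrt{2}L\,
\E\sup_{f\in \F}\sum_{i,k}\epsilon _{ik}f_{k}(x_{i}).  \label{eq Maurer}
\end{equation}
The letter $\epsilon $ always denotes independent uniform signs.

In (\ref{eq Maurer}) the domain of the $h_{i}$ is a vector space, but the range is
still scalar. The inequality therefore removes the final loss function and nothing
underneath it, such as a layer of a network or a function applied to a
matrix-valued prediction. There are two obvious ways to admit vector-valued
$h_{i}$, and each has a price. If we put doubly indexed signs on both sides, the
constant must depend on the dimension, because a mere rotation of $\R^{K}$ can
increase the right hand side of (\ref{eq Maurer}) by a factor of order $\sqrt{K}$.
If we put Gaussian vectors on both sides, the Sudakov--Fernique inequality applies,
but the unbounded tails bring back the factor $\sqrt{\ln n}$ which
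(\ref{eq Maurer}) was designed to avoid.

In this paper we show that neither price has to be paid. To every norm on $\R^{K}$
we associate a bounded random vector $\xi $, a Gaussian vector clipped to a ball of
the dual norm, and we prove
\begin{equation}
\E\sup_{f\in \F}\sum_{i}\ip{\xi _{i}^{\prime }}{h_{i}(f(x_{i}))}\leq 200L\,
\E\sup_{f\in \F}\sum_{i}\ip{\xi _{i}}{f(x_{i})}.  \label{eq intro}
\end{equation}
Here $h_{i}:\R^{K}\rightarrow \R^{K^{\prime }}$, the $\xi _{i}$ and
$\xi _{i}^{\prime }$ belong to arbitrary norms on the two spaces, and $L$ bounds
the Lipschitz constants of the $h_{i}$, both for the Euclidean norms and for the
given, suitably scaled, norms. Both Lipschitz conditions are necessary, and the
constant is optimal for every individual map up to a universal factor. Up to
constants, $\xi $ is a Rademacher variable for the absolute value on $\R$, it is
uniform on a sphere for the Euclidean norm, and it is a multiple of a Haar
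orthogonal or unitary matrix for the trace norm.\bigskip

Behind (\ref{eq intro}) is a complete description of the averages on its two sides.
For signs such a description was conjectured by Talagrand and proved by Bednorz and
Lata\l a \cite{BL}.

\begin{theorem}[Bernoulli theorem]
\label{Theorem BL}There is a universal constant $C$ such that every bounded
$T\subset \R^{n}$ is contained in a sum $T_{1}+T_{2}$ with
\begin{equation*}
\sup_{t\in T_{1}}\sum_{i}|t_{i}|+\E\sup_{t\in T_{2}}\sum_{i}G_{i}t_{i}\leq
C\,\E\sup_{t\in T}\sum_{i}\epsilon _{i}t_{i},
\end{equation*}
where the $G_{i}$ are independent standard normal variables.
\end{theorem}

We prove that this remains true when the $t_{i}$ are vectors, the absolute values
are replaced by arbitrary norms and the signs by the associated $\xi _{i}$. The
constant is independent of $n$, of the dimensions and of the norms. In particular
we obtain a noncommutative Bernoulli theorem for the processes
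$\sum_{i}\tr(U_{i}t_{i})$ with independent Haar unitaries $U_{i}$. For these
processes Theorem \ref{Theorem BL} gives a constant growing with the size of the
matrices, and Gaussian comparison gives a constant growing with $n$. We know of no
earlier bound free of both, even for spheres. As an application we extend to all
compact groups the answer given in \cite{BL} to Fernique's question on
vector-valued random Fourier series, which was the original motive for the
Bernoulli conjecture.\bigskip

A real function acts on Hermitian matrices through their eigenvalues, and its
Lipschitz constant is preserved in the Frobenius norm. One might therefore expect
the scalar contraction inequality to carry over to matrices word for word.

\begin{conjecture}
\label{Conjecture False}There is a universal constant $C$ such that for every
$L$-Lipschitz function $h:\R\rightarrow \R$, every class $\F$ with values in the
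Hermitian $d\times d$ matrices and independent Haar unitaries $U_{i}$
\begin{equation*}
\E\sup_{f\in \F}\sum_{i}\mathrm{Re}\,\tr\left( U_{i}h(f(x_{i}))\right) \leq
CL\,\E\sup_{f\in \F}\sum_{i}\mathrm{Re}\,\tr\left( U_{i}f(x_{i})\right) .
\end{equation*}
\end{conjecture}

This fails for the absolute value. We will see that a dimension-free inequality
holds exactly for the operator Lipschitz functions.\bigskip

The scalar contraction inequality is found in \cite{LT}, and the proof of
(\ref{eq Maurer}) extends an argument of Meir and Zhang \cite{Meir}. That Theorem
\ref{Theorem BL} yields contraction inequalities has been exploited in \cite{BeMa}
and \cite{Chu}. Shorter proofs of Theorem \ref{Theorem BL} were recently given by
Bednorz, Martynek and Meller \cite{BMM} and by Liu and Zadik \cite{LZ}. The latter
use estimation in a Cauchy channel and also treat a prescribed distribution of the
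index. All of these proofs work with scalar coordinates. Van Handel \cite{vH},
building on work of Liu \cite{Liu}, showed that a sub-gaussian vector is dominated
in the convex order by a Gaussian one, and our Theorem \ref{Theorem Domination} is
a version of this result for bounded vectors. We follow these authors, and
Fernique, in fixing the distribution of the index and optimizing over couplings,
and we follow \cite{Liu} and \cite{LZ} in measuring couplings by mutual
information. The log-concavity of entropically optimal couplings has been used
before, see \cite{FGP} and \cite{HST}. What we add is an iteration which alternates
a proximal step for the given norm with resampling through such a coupling. It
needs neither coordinates nor Sudakov minoration, and it is independent of Theorem
\ref{Theorem BL} and of the majorizing measure theorem.

\section{The vector-contraction inequality}

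Euclidean spaces are finite dimensional, their norm is written $|.|$, and $G$ is a
standard Gaussian vector. The letter $C$ stands for universal constants, not always
the same. Let $\Vert .\Vert $ be a second norm on a Euclidean space, with dual norm
$\Vert x\Vert _{\ast }=\sup \{\ip{x}{t}:\Vert t\Vert \leq 1\}$. We call
$\Vert .\Vert $ \textit{normalized} if
\begin{equation*}
\E\Vert G\Vert _{\ast }\leq 1.
\end{equation*}
Every norm becomes normalized when it is multiplied by $\E\Vert G\Vert _{\ast }$ or
by any larger number. The \textit{multiplier} of a normalized norm is the random
vector
\begin{equation*}
\xi =\frac{G}{\max \{1,\Vert G\Vert _{\ast }\}}.
\end{equation*}

A \textit{block space} is an orthogonal sum $E=E_{1}\oplus ...\oplus E_{n}$ of
Euclidean spaces, each equipped with a normalized norm. The dimensions and the
norms may differ from block to block. On $E$ we use the dual pair of norms
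\begin{equation*}
\Vert t\Vert =\sum_{i}\Vert t_{i}\Vert ,\qquad \Vert x\Vert _{\ast
}=\max_{i}\Vert x_{i}\Vert _{\ast }.
\end{equation*}
The multiplier of $E$ is $\xi =(\xi _{1},...,\xi _{n})$, where the $\xi _{i}$ are
independent multipliers of the blocks. For nonempty bounded $T\subset E$ we write
\begin{equation*}
b(T)=\E\sup_{t\in T}\ip{\xi }{t},\qquad g(T)=\E\sup_{t\in T}\ip{G}{t}.
\end{equation*}

The following is our contraction inequality. It allows arbitrary offsets $a_{s}$,
and the map need not act on each block separately.

\begin{theorem}
\label{Theorem Main}Let $E$ and $E^{\prime }$ be block spaces with multipliers
$\xi $ and $\xi ^{\prime }$, and let $\Phi :E\rightarrow E^{\prime }$ satisfy
\begin{equation*}
\forall t,u\in E,\quad |\Phi (t)-\Phi (u)|\leq L|t-u|\quad \text{and}\quad \Vert
\Phi (t)-\Phi (u)\Vert \leq L\Vert t-u\Vert .
\end{equation*}
Then for any countable set $\cS$ and any $t_{s}\in E$ and $a_{s}\in \R$,
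$s\in \cS$,
\begin{equation*}
\E\sup_{s\in \cS}\left( \ip{\xi ^{\prime }}{\Phi (t_{s})}+a_{s}\right) \leq
\E\sup_{s\in \cS}\left( 200L\ip{\xi }{t_{s}}+a_{s}\right) .
\end{equation*}
\end{theorem}

In learning theory there is one block for each sample point, the vectors $t_{s}$
run through a dense subset of $\{(f(x_{1}),...,f(x_{n})):f\in \F\}$, and
$\Phi (t)=(h_{1}(t_{1}),...,h_{n}(t_{n}))$. This gives the first part of the next
statement. The second part is proved in Section \ref{Section negative}.

\begin{corollary}
\label{Corollary Classes}Let $\R^{K}$ and $\R^{K^{\prime }}$ carry normalized
norms. For $h:\R^{K}\rightarrow \R^{K^{\prime }}$ let $L(h)$ be the larger of its
Lipschitz constants for these norms and for the Euclidean norms.

(i) If $L(h_{i})\leq L$ for all $i$, then (\ref{eq intro}) holds for every sample
and every class $\F$ of functions $f:\mathcal{X}\rightarrow \R^{K}$.

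(ii) If (\ref{eq intro}) holds for $h_{1}=...=h_{n}=h$ and all $n$, all samples and
all classes, with a constant $\Lambda $ in place of $200L$, then
$\Lambda \geq L(h)/3$.
\end{corollary}

Theorem \ref{Theorem Main} is a consequence of the Bernoulli theorem for block
spaces, which is the central result of this paper.

\begin{theorem}
\label{Theorem Decomposition}Let $E$ be a block space.

(i) For any finite set $\cS$ and any $t_{s}\in E$ and $a_{s}\in \R$ there are
$u_{s}\in E$ with
\begin{equation*}
\E\max_{s\in \cS}\left( \ip{G}{u_{s}}+\Vert t_{s}-u_{s}\Vert +a_{s}\right) \leq
\E\max_{s\in \cS}\left( 200\ip{\xi }{t_{s}}+a_{s}\right) .
\end{equation*}

(ii) Every nonempty bounded $T\subset E$ is contained in a sum $T_{1}+T_{2}$ with
\begin{equation*}
\sup_{t\in T_{1}}\sum_{i}\Vert t_{i}\Vert \leq 200\,b(T)\quad \text{and}\quad
g(T_{2})\leq 200\,b(T).
\end{equation*}
\end{theorem}

We write $X\preceq Y$ if $\E f(X)\leq \E f(Y)$ for every convex real function $f$.
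Three elementary facts will be used freely. A conditional expectation of $Y$ is
$\preceq Y$. If $X$ and $Y$ both have independent blocks and $X_{i}\preceq Y_{i}$
for all $i$, then $X\preceq Y$, as is seen by exchanging one block at a time.
Finally $c\mapsto f(cx)+f(-cx)$ is nondecreasing on $[0,\infty )$ for convex $f$.
The last two facts give $\xi \preceq G$. Since also $\Vert \xi \Vert _{\ast }\leq 1$,
any inclusion $T\subseteq T_{1}+T_{2}$ implies
\begin{equation}
b(T)\leq \sup_{t\in T_{1}}\Vert t\Vert +g(T_{2}),  \label{eq easy}
\end{equation}
so that part (ii) determines $b(T)$ up to a universal factor.

The bound (\ref{eq easy}) uses only that $\xi $ is bounded and dominated by a
Gaussian vector. The dual form of Theorem \ref{Theorem Decomposition} says that
$\xi $ is essentially the largest random vector with these two properties. This is
the form which we prove first.

\begin{theorem}
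\label{Theorem Domination}Let $Z$ be a random vector in a block space $E$ such that
$\Vert Z\Vert _{\ast }\leq 1$ almost surely and $\E e^{\ip{v}{Z}}\leq e^{|v|^{2}/2}$
for all $v\in E$. Then $Z\preceq 200\,\xi $.
\end{theorem}

Note that the blocks of $Z$ may be dependent.

\section{Examples of multipliers\label{Section examples}}

For the most familiar norms the multiplier can be exchanged for a more familiar
random vector.

\subsection{Signs}

If every block is $\R$ with the absolute value, then
$\xi _{i}=\epsilon _{i}\min \{|G_{i}|,1\}$ and
$\frac{3}{5}\epsilon \preceq \xi \preceq \epsilon $. Theorem
\ref{Theorem Decomposition} then reduces to Theorem \ref{Theorem BL}, with an
explicit constant. Taking $E=\R^{nK}$ and $E^{\prime }=\R^{n}$ in Theorem
\ref{Theorem Main} returns (\ref{eq Maurer}) with a worse constant. The second
Lipschitz condition is invisible in (\ref{eq Maurer}), because for a scalar
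function it follows from the first.

\subsection{Haar matrices and spheres}

Consider the real or the complex $K\times M$ matrices, $M\leq K$, as a real
Euclidean space with $\ip{x}{t}=\mathrm{Re}\,\tr(x^{\ast }t)$. We denote the trace
norm by $\Vert .\Vert _{\tr}$ and the operator norm by $\Vert .\Vert _{\op}$. In
the real case $\E\Vert G\Vert _{\op}\leq \sqrt{K}+\sqrt{M}$ (see \cite{DS}), so in
both cases $\E\Vert G\Vert _{\op}\leq 4\sqrt{K}$. Hence
$\Vert t\Vert =4\sqrt{K}\Vert t\Vert _{\tr}$ is normalized. Let $\xi $ be its
multiplier, and let $U$ be uniformly distributed on the matrices with
$U^{\ast }U=I$. For $M=K$ this is a Haar orthogonal or unitary matrix, and for
$M=1$ it is a uniform unit vector.

\begin{lemma}
\label{Lemma Haar}$\frac{1}{13}\sqrt{K}U\preceq \xi \preceq 4\sqrt{K}U$.
\end{lemma}

\begin{proof}
By polar decomposition and left invariance we may write $\xi =UD$, where
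$D=(\xi ^{\ast }\xi )^{1/2}$ is independent of $U$. The eigenvalues of
$D/(4\sqrt{K})$ lie in $[0,1]$, so this matrix is a convex combination of
orthogonal or unitary matrices $O$. Since each $UO$ is distributed as $U$,
conditioning on $D$ gives the second relation.

By invariance under conjugation $\E D=cI$ for some $c\geq 0$, whence
$cU=\E[\xi |U]\preceq \xi $. Put $r=\Vert G\Vert _{\ast }$. This is a
$1/4$-Lipschitz function of $G$ with $\E r\leq 1$, so $\E r^{2}\leq 17/16$ by the
Gaussian Poincar\'{e} inequality. From
$|G|^{2}\leq \Vert G\Vert _{\tr}\Vert G\Vert _{\op}$, the Cauchy--Schwarz
inequality and $(\E|G|)^{2}\geq 2KM/\pi $ we get
\begin{equation*}
cM=\E\Vert \xi \Vert _{\tr}\geq \E\frac{|G|^{2}}{4\sqrt{K}(r+r^{2})}\geq
\frac{(\E|G|)^{2}}{4\sqrt{K}\,\E(r+r^{2})}\geq \frac{8M\sqrt{K}}{33\pi }\geq
\frac{M\sqrt{K}}{13}.
\end{equation*}
\end{proof}

Theorem \ref{Theorem Decomposition} now gives the noncommutative Bernoulli theorem.

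\begin{corollary}
\label{Corollary Noncommutative}Let $U_{1},...,U_{n}$ be independent and uniformly
distributed isometries of arbitrary sizes $K_{i}\times M_{i}$. For a nonempty
bounded set $T$ of sequences of matrices of these sizes put
\begin{equation*}
\beta (T)=\E\sup_{t\in T}\sum_{i}\sqrt{K_{i}}\,\mathrm{Re}\,\tr(U_{i}^{\ast }t_{i}).
\end{equation*}
Then $T\subseteq T_{1}+T_{2}$ with
\begin{equation*}
\sup_{t\in T_{1}}\sum_{i}\sqrt{K_{i}}\Vert t_{i}\Vert _{\tr}\leq 200\,\beta
(T)\quad \text{and}\quad g(T_{2})\leq 800\,\beta (T).
\end{equation*}
Conversely $\beta (T)\leq \sup_{t\in T_{1}}\sum_{i}\sqrt{K_{i}}\Vert t_{i}\Vert
_{\tr}+13\,g(T_{2})$ whenever $T\subseteq T_{1}+T_{2}$.
\end{corollary}

In the same way, if the $h_{i}$ map $K\times M$ matrices to $K\times M$ matrices
and are $L$-Lipschitz for the Frobenius norm and for the trace norm, then
\begin{equation}
\E\sup_{f\in \F}\sum_{i}\ip{U_{i}}{h_{i}(f(x_{i}))}\leq CL\,\E\sup_{f\in \F}
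\sum_{i}\ip{U_{i}}{f(x_{i})}.  \label{eq Haar}
\end{equation}
For $M=1$ the two norms coincide. Uniform unit vectors therefore satisfy a
dimension-free contraction inequality for all Lipschitz maps of $\R^{K}$ into
itself.

\subsection{Functions of matrices}

For $h:\R\rightarrow \R$ let $L_{d}(h)$ be the Lipschitz constant, in the trace
norm, of the map $A\mapsto h(A)$ on the Hermitian $d\times d$ matrices. Let
$\Lambda _{d}(h)$ be the smallest number which can replace $CL$ in Conjecture
\ref{Conjecture False} for this $h$ and this $d$.

\begin{corollary}
\label{Corollary Spectral}$L_{d}(h)\leq \Lambda _{d}(h)\leq CL_{d}(h)$.
\end{corollary}

\begin{proof}
Multiples of the identity show that $h$ is $L_{d}(h)$-Lipschitz on $\R$. If $A$ and
$B$ have eigenvalues $\alpha _{k}$, $\beta _{l}$ and orthonormal eigenvectors
$e_{k}$, $e_{l}^{\prime }$, then
\begin{equation*}
|h(A)-h(B)|^{2}=\sum_{k,l}(h(\alpha _{k})-h(\beta _{l}))^{2}|e_{k}^{\ast
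}e_{l}^{\prime }|^{2}\leq L_{d}(h)^{2}|A-B|^{2}.
\end{equation*}
So (\ref{eq Haar}) applies to the map $A\mapsto h((A+A^{\ast })/2)$ with
$L=L_{d}(h)$. The lower bound is the second inequality of Lemma \ref{Lemma Tests}
below.
\end{proof}

The functions with $\sup_{d}L_{d}(h)<\infty $ are the operator Lipschitz functions
(see \cite{AP}). They are thus precisely the functions which satisfy a
dimension-free contraction inequality for Haar unitaries.

\section{Bounding the complexity of invariant classes}

Let $E$ be a block space and $\Gamma $ a compact group of orthogonal
transformations of $E$, which map each block to itself and preserve its norm. If a
set $T$ is enlarged to the invariant set
$\Gamma T=\{\sigma t:\sigma \in \Gamma ,t\in T\}$, then its complexity becomes at
least that of $T$ and that of every single orbit. These two lower bounds already
give the correct order.

\begin{theorem}
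\label{Theorem Invariant}For nonempty bounded $T\subset E$ we have
\begin{equation*}
b(\Gamma T)\leq C\left( b(T)+\sup_{t\in T}b(\Gamma t)\right) .
\end{equation*}
\end{theorem}

The proof follows the plan of the abelian case in \cite{BL}. It is the only place
where we use majorizing measures. For a probability measure $m$ on a compact set
$A\subset E$ let
\begin{equation*}
J(A,m)=\sup_{a\in A}\int_{0}^{\infty }\sqrt{\ln \left( 1/m(B(a,r))\right) }\,dr,
\end{equation*}
where $B(a,r)$ is the Euclidean ball. By the theorems of Fernique and Talagrand
\cite{Talagrand}, $g(A)$ and $\inf_{m}J(A,m)$ agree up to universal factors. By
Fernique's theorem on stationary processes (see \cite{MP}), the invariant
probability measure $m_{u}$ on an orbit $\Gamma u$ satisfies
$J(\Gamma u,m_{u})\leq Cg(\Gamma u)$.\bigskip

\begin{proof}
We begin with the Gaussian inequality, which is essentially due to Fernique. Let
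$V\subset E$ be finite, let $m$ be a probability measure on $V$ and put
$\bar{m}=\sum_{u}m(\{u\})m_{u}$. Since
$|\tau u^{\prime }-\sigma u|\leq |u^{\prime }-u|+|\tau u-\sigma u|$ for
$\sigma ,\tau \in \Gamma $, we have
$\bar{m}(B(\sigma u,2r))\geq m(B(u,r))\,m_{u}(B(\sigma u,r))$. Hence
$J(\Gamma V,\bar{m})\leq 2J(V,m)+2\max_{u}J(\Gamma u,m_{u})$, and
\begin{equation}
g(\Gamma V)\leq C\left( g(V)+\max_{u\in V}g(\Gamma u)\right) .
\label{eq Gaussian Fernique}
\end{equation}

Next we show that on a single orbit
\begin{equation}
g(\Gamma u)\leq 200\,b(\Gamma u),  \label{eq orbit}
\end{equation}
which extends a theorem of Marcus and Pisier \cite{MP}. Let $\sigma \in \Gamma $ be
a maximizer of $\ip{\sigma G}{u}$, chosen measurably in $G$, and put
$z=\E\sigma G$. Then $\ip{z}{u}=g(\Gamma u)$ and
$\Vert z_{i}\Vert _{\ast }\leq \E\Vert G_{i}\Vert _{\ast }\leq 1$ for every $i$.
Let $\tau $ be uniform on $\Gamma $ and independent of $G$. Then $\tau \sigma $ is
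also independent of $G$, so $\tau \sigma G$ is standard Gaussian, and
$Z=\tau z=\E[\tau \sigma G|\tau ]$ satisfies the hypotheses of Theorem
\ref{Theorem Domination}. As
$\ip{z}{u}=\ip{Z}{\tau u}\leq \sup_{t\in \Gamma u}\ip{Z}{t}$, we obtain
(\ref{eq orbit}).

It suffices to treat finite $T$. Theorem \ref{Theorem Decomposition} provides a set
$V=\{u_{t}:t\in T\}$ with $\Vert t-u_{t}\Vert \leq 200\,b(T)$ and
$g(V)\leq 200\,b(T)$. Since $\Gamma $ preserves $\Vert .\Vert $,
\begin{equation*}
b(\Gamma T)\leq 200\,b(T)+g(\Gamma V)\quad \text{and}\quad b(\Gamma u_{t})\leq
b(\Gamma t)+200\,b(T).
\end{equation*}
Now apply (\ref{eq Gaussian Fernique}) and (\ref{eq orbit}).
\end{proof}

\begin{corollary}
Let $\pi _{1},...,\pi _{n}$ be continuous unitary representations of a compact
group with identity $e$, of dimensions $d_{i}$. Let $A_{i}$ be $d_{i}\times d_{i}$
matrices with entries in a complex Banach space $F$, let $U_{i}$ be independent
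Haar unitaries and $X(y)=\sum_{i}\tr(U_{i}\pi _{i}(y)A_{i})$. Then
\begin{equation*}
\E\sup_{y}\Vert X(y)\Vert _{F}\leq C\left( \E\Vert X(e)\Vert _{F}+\sup_{\Vert \ell
\Vert _{F^{\ast }}\leq 1}\E\sup_{y}|\ell (X(y))|\right) .
\end{equation*}
\end{corollary}

\begin{proof}
Take $T=\{(d_{i}^{-1/2}\ell (A_{i}))_{i}:\Vert \ell \Vert _{F^{\ast }}\leq 1\}$,
with $\ell $ applied entrywise. Let $y$ act on the $i$-th block by left
multiplication with $\pi _{i}(y)$, and combine Theorem \ref{Theorem Invariant} with
Lemma \ref{Lemma Haar}.
\end{proof}

\section{Proof of the contraction inequality\label{Section Proofs}}

We first replace $\xi $ by a vector with a regular log-concave density, for which
we can integrate by parts. Then we prove Theorem \ref{Theorem Domination} by
iteration, Theorem \ref{Theorem Decomposition} by duality, and finally Theorem
\ref{Theorem Main}. Three known results are used.

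\begin{itemize}
\item Pr\'{e}kopa's theorem \cite{Prekopa}: integrating a log-concave function over
some of its variables gives a log-concave function of the others.

\item Harg\'{e}'s inequality \cite{Harge}: if $X$ has a log-concave density with
respect to the standard Gaussian measure $\gamma $, then $X-\E X\preceq G$.

\item The Sudakov--Fernique inequality with offsets \cite{Vitale}: if
$|v_{s}-v_{r}|\leq |u_{s}-u_{r}|$ for all $s,r$ in a finite set, then
$\E\max_{s}(\ip{G^{\prime }}{v_{s}}+a_{s})\leq \E\max_{s}(\ip{G}{u_{s}}+a_{s})$ for
all real $a_{s}$, where $G^{\prime }$ and $G$ are standard Gaussian in the
respective spaces.
\end{itemize}

We also need a standard consequence of the variational formula for entropy. If
$\E e^{\ip{v}{X}}\leq e^{|v|^{2}/2}$ for all $v$, and $\rho \geq 0$ is a random
variable with $\E\rho =1$, then
$\ip{v}{\E\rho X}\leq \E\rho \ln \rho +|v|^{2}/2$. With $v=\E\rho X$ this gives
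\begin{equation}
|\E\rho X|^{2}\leq 2\,\E\rho \ln \rho .  \label{eq entropy}
\end{equation}

Define $w(r)=1$ for $0\leq r\leq 8$, $w(r)=\cos ^{2}(\pi (r-8)/8)$ for
$8\leq r\leq 12$, and $w(r)=0$ for $r\geq 12$. This function is continuously
differentiable, nonincreasing and log-concave. On the block $E_{i}$ consider the
probability measure
\begin{equation*}
d\nu _{i}(x)=\kappa _{i}^{-1}w(\Vert x\Vert _{\ast })\,d\gamma (x),\qquad \kappa
_{i}=\E w(\Vert G_{i}\Vert _{\ast }).
\end{equation*}
It is symmetric, has compact support and has a log-concave density with respect to
$\gamma $. By Markov's inequality $7/8\leq \kappa _{i}\leq 1$. Let $\nu $ be the
product of the $\nu _{i}$ and let $\eta $ have distribution $\nu $. The product
structure and the normalization enter the proof of Theorem
\ref{Theorem Domination} only through the following proposition.

\begin{proposition}
\label{Proposition Score}(i) $\eta \preceq \frac{96}{7}\xi $.

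(ii) Let $\rho $ be a smooth, positive, log-concave function on $E$ with
$\int \rho \,d\nu =1$ and $\Vert \int x\rho (x)\,d\nu (x)\Vert _{\ast }\leq 1$. Then
\begin{equation*}
\left\vert \int \nabla \rho \,d\nu \right\vert \leq \frac{7}{2}\left( \int \rho \ln
\rho \,d\nu \right) ^{1/2}.
\end{equation*}
\end{proposition}

\begin{proof}
(i) It suffices to consider one block. Both vectors are symmetric, so we may assume
that the convex function $f$ is even with $f(0)=0$, and hence nonnegative. Where
$w(\Vert G\Vert _{\ast })>0$ we have $G=c\xi $ with $1\leq c\leq 12$. Therefore
\begin{equation*}
\E f(\eta )=\kappa ^{-1}\E\left[ w(\Vert G\Vert _{\ast })f(G)\right] \leq
\tfrac{8}{7}\,\E f(12\xi )\leq \E f\left( \tfrac{96}{7}\xi \right) .
\end{equation*}

(ii) Suppose first that there is one block, and write
$H=\int \rho \ln \rho \,d\nu $. If $\Vert t\Vert \leq 1$ then
$\sqrt{2/\pi }\,|t|=\E|\ip{G}{t}|\leq \E\Vert G\Vert _{\ast }\leq 1$, so
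$\Vert .\Vert _{\ast }$ is $\sqrt{\pi /2}$-Lipschitz. The Lebesgue density of
$\nu $ is Lipschitz with compact support, and integration by parts gives
\begin{equation}
\int \nabla \rho \,d\nu =\int x\rho \,d\nu +\int v\rho \,d\nu ,\qquad
v(x)=-\frac{w^{\prime }(\Vert x\Vert _{\ast })}{w(\Vert x\Vert _{\ast })}\nabla
\Vert x\Vert _{\ast }.  \label{eq parts}
\end{equation}
By Harg\'{e}'s inequality $\eta \preceq G$, so by (\ref{eq entropy}) the first term
on the right has length at most $\sqrt{2H}$.

To control the second term we show that $\rho \,d\nu $ has little mass near the
boundary of its support. Let
\begin{equation*}
Q(r)=\kappa ^{-1}\int_{\Vert x\Vert _{\ast }\leq r}\rho \,d\gamma ,\qquad r>0.
\end{equation*}
By Pr\'{e}kopa's theorem $\ln Q$ is concave. Under $\rho \,d\nu $ the variable
$\Vert x\Vert _{\ast }$ has the density $wQ^{\prime }$. Its mean is at most
$1+\E\Vert G\Vert _{\ast }\leq 2$, by the assumption on the barycenter and
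Harg\'{e}'s inequality. Since $w=1$ on $[0,8]$, we have $Q(8)\leq 1$ and, by
Markov's inequality, $Q(4)\geq 1/2$. Concavity now gives
$Q^{\prime }/Q\leq (\ln 2)/4$ almost everywhere on $[8,12]$. On this interval it
follows that $Q\leq 2$ and $Q^{\prime }\leq (\ln 2)/2$, so
\begin{equation}
\int |v|^{2}\rho \,d\nu \leq \frac{\pi }{2}\cdot \frac{\ln 2}{2}\int_{8}^{12}
\frac{w^{\prime }(r)^{2}}{w(r)}\,dr=\frac{\pi }{2}\cdot \frac{\ln 2}{2}\cdot
\frac{\pi ^{2}}{8}<1.  \label{eq boundary}
\end{equation}
The constant function $1$ also satisfies the hypotheses, so
$\int |v|^{2}d\nu <1$ as well. Since $v$ is odd, $\int v\,d\nu =0$, and
\begin{equation*}
\left\vert \int v\rho \,d\nu \right\vert =\left\vert \int v(\sqrt{\rho }+1)
(\sqrt{\rho }-1)\,d\nu \right\vert \leq 2\left( \int (\sqrt{\rho }-1)^{2}d\nu
\right) ^{1/2}\leq 2\sqrt{H}.
\end{equation*}
The first inequality is Cauchy--Schwarz together with (\ref{eq boundary}), and the
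second follows from $\rho \ln \rho \geq 2(\rho -\sqrt{\rho })$. As
$\sqrt{2}+2<7/2$, the claim for one block follows from (\ref{eq parts}).

In the general case let $\rho _{i}(x_{i})$ be the integral of $\rho $ with respect
to all $\nu _{k}$, $k\neq i$. It is smooth and positive, and log-concave by
Pr\'{e}kopa's theorem. The barycenter of $\rho _{i}\,d\nu _{i}$ is the $i$-th block
of the barycenter of $\rho \,d\nu $, so the one-block case applies and
\begin{equation*}
\left\vert \int \nabla \rho \,d\nu \right\vert ^{2}=\sum_{i}\left\vert \int \nabla
\rho _{i}\,d\nu _{i}\right\vert ^{2}\leq \frac{49}{4}\sum_{i}\int \rho _{i}\ln \rho
_{i}\,d\nu _{i}\leq \frac{49}{4}\int \rho \ln \rho \,d\nu .
\end{equation*}
The last step holds because $\int \rho \ln (\rho /\prod_{i}\rho _{i})\,d\nu $ is a
relative entropy and therefore nonnegative.
\end{proof}

Now fix a finite set $\cS$ and a probability vector $(\mu _{s})_{s\in \cS}$ with
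positive entries. For $z,t\in E^{\cS}$ write
\begin{equation*}
[z,t]=\sum_{s}\mu _{s}\ip{z_{s}}{t_{s}},\qquad |z|_{\mu }=[z,z]^{1/2},\qquad \Vert
t\Vert _{\mu }=\sum_{s}\mu _{s}\Vert t_{s}\Vert .
\end{equation*}
We call $z$ \textit{admissible} if $\Vert z_{s}\Vert _{\ast }\leq 1$ for all $s$
and $\sum_{s}\mu _{s}e^{\ip{v}{z_{s}}}\leq e^{|v|^{2}/2}$ for all $v\in E$. A
\textit{coupling} is a family $\rho =(\rho _{s})_{s\in \cS}$ of nonnegative
measurable functions on $E$ with $\int \rho _{s}\,d\nu =1$ for all $s$ and
$\sum_{s}\mu _{s}\rho _{s}=1$. Its barycenters and its mutual information are
\begin{equation*}
m(\rho )_{s}=\int x\rho _{s}(x)\,d\nu (x),\qquad I(\rho )=\sum_{s}\mu _{s}\int
\rho _{s}\ln \rho _{s}\,d\nu \geq 0.
\end{equation*}
For $\lambda \geq 0$ let
\begin{equation*}
W_{\lambda }(t)=\sup_{\rho }\left( [m(\rho ),t]-\lambda I(\rho )\right) .
\end{equation*}
The coupling $\rho _{s}=1$ shows that $W_{\lambda }(t)\geq 0$, and clearly
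$W_{\lambda }(t)\leq W_{0}(t)<\infty $.

The next lemma is a single step of the iteration. It moves $t$ to a point $u$ which
is almost fixed by an averaging operator $P$, and $P$ makes every admissible $z$
small. The distance moved and the size of both errors are paid for by a decrease of
$W$.

\begin{lemma}
\label{Lemma Key}For every $t\in E^{\cS}$ and $\lambda >0$ there are
$u\in E^{\cS}$, a number $I\geq 0$ and a linear operator $P$ on $E^{\cS}$,
self-adjoint for $[.,.]$, such that

(i) $W_{\lambda }(u)+\Vert t-u\Vert _{\mu }+\lambda I/2\leq W_{\lambda /2}(t)$,

(ii) $|u-Pu|_{\mu }\leq \frac{7}{2}\lambda \sqrt{I}$,

(iii) if $z$ is admissible, then $Pz$ is admissible and $|Pz|_{\mu }\leq \sqrt{2I}$.
\end{lemma}

\begin{proof}
For $u\in E^{\cS}$ and $c\in \R^{\cS}$ put
$N(x)=\sum_{s}\mu _{s}\exp ((\ip{x}{u_{s}}-c_{s})/\lambda )$ and consider the
convex function
\begin{equation*}
\Psi (u,c)=\lambda \int \ln N\,d\nu +\sum_{s}\mu _{s}c_{s}+\Vert t-u\Vert _{\mu }.
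\end{equation*}
It does not change if a constant is added to all $c_{s}$, so we may restrict it to
$\sum_{s}\mu _{s}c_{s}=0$. Keeping one term of $N$ and using that $\nu $ is
centered, we then have
$\Psi \geq \lambda \ln \mu _{s}-c_{s}+\Vert t-u\Vert _{\mu }$ for every $s$. So the
sublevel sets of the restriction are bounded and $\Psi $ has a global minimizer
$(u,c)$. Define
\begin{equation*}
\rho _{s}(x)=\frac{\exp ((\ip{x}{u_{s}}-c_{s})/\lambda )}{N(x)}.
\end{equation*}
These functions are smooth and positive, they are log-concave because $\ln N$ is
convex, and $\sum_{s}\mu _{s}\rho _{s}=1$. Minimality in $c_{s}$ gives
$\int \rho _{s}\,d\nu =1$, so $\rho $ is a coupling. Put $m=m(\rho )$ and
$I=I(\rho )$. Minimality in $u_{s}$ says that $m_{s}$ is a subgradient of
$\Vert .\Vert $ at $t_{s}-u_{s}$, that is
\begin{equation}
\Vert m_{s}\Vert _{\ast }\leq 1\quad \text{and}\quad \ip{m_{s}}{t_{s}-u_{s}}=\Vert
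t_{s}-u_{s}\Vert .  \label{eq optimality}
\end{equation}

(i) For any coupling $\rho ^{\prime }$, substitution of
$\ip{x}{u_{s}}=\lambda \ln \rho _{s}(x)+\lambda \ln N(x)+c_{s}$ gives
\begin{equation*}
[m(\rho ^{\prime }),u]-\lambda I(\rho ^{\prime })=\lambda \int \ln N\,d\nu
+\sum_{s}\mu _{s}c_{s}-\lambda \sum_{s}\mu _{s}\int \rho _{s}^{\prime }\ln
\frac{\rho _{s}^{\prime }}{\rho _{s}}\,d\nu .
\end{equation*}
The last sum is nonnegative and vanishes for $\rho ^{\prime }=\rho $. Therefore
$W_{\lambda }(u)=[m,u]-\lambda I$, and with (\ref{eq optimality})
\begin{equation*}
W_{\lambda /2}(t)\geq [m,t]-\lambda I/2=\Vert t-u\Vert _{\mu }+W_{\lambda
}(u)+\lambda I/2.
\end{equation*}

(ii) For $z\in E^{\cS}$ define
\begin{equation*}
\bar{z}(x)=\sum_{r}\mu _{r}\rho _{r}(x)z_{r},\qquad (Pz)_{s}=\int \bar{z}\,\rho
_{s}\,d\nu .
\end{equation*}
Then $[Pz,z^{\prime }]=\int \langle \bar{z},\bar{z}^{\prime }\rangle \,d\nu $, so
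$P$ is self-adjoint. Differentiation gives
$\lambda \nabla \rho _{s}=(u_{s}-\bar{u})\rho _{s}$, whence
\begin{equation*}
u_{s}-(Pu)_{s}=\lambda \int \nabla \rho _{s}\,d\nu .
\end{equation*}
By (\ref{eq optimality}) each $\rho _{s}$ satisfies the hypotheses of Proposition
\ref{Proposition Score} (ii). Squaring its conclusion and averaging over $s$ gives
the claim.

(iii) Each $(Pz)_{s}$ is a convex combination of the $z_{r}$, so
$\Vert (Pz)_{s}\Vert _{\ast }\leq 1$. For convex $f$, two applications of Jensen's
inequality give
\begin{equation*}
\sum_{s}\mu _{s}f((Pz)_{s})\leq \int f(\bar{z})\,d\nu \leq \sum_{r}\mu _{r}f(z_{r}).
\end{equation*}
With $f(x)=e^{\ip{v}{x}}$ this shows that $Pz$ is admissible. For fixed $x$ the
function $r\mapsto \rho _{r}(x)$ is a probability density with respect to $\mu $,
so by (\ref{eq entropy})
\begin{equation*}
|\bar{z}(x)|^{2}\leq 2\sum_{r}\mu _{r}\rho _{r}(x)\ln \rho _{r}(x).
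\end{equation*}
With $f(x)=|x|^{2}$ we conclude that
$|Pz|_{\mu }^{2}\leq \int |\bar{z}|^{2}d\nu \leq 2I$.
\end{proof}

\begin{lemma}
\label{Lemma Iteration}If $z$ is admissible, then $[z,t]\leq 14\,W_{0}(t)$ for all
$t\in E^{\cS}$.
\end{lemma}

\begin{proof}
Let $\lambda _{0}>0$ and $\lambda _{j}=2^{j}\lambda _{0}$. Put $u^{0}=t$,
$z^{0}=z$ and $I_{0}=|z|_{\mu }^{2}/2$. For $j\geq 1$ apply Lemma \ref{Lemma Key}
to $u^{j-1}$ and $\lambda _{j}$ to obtain $u^{j}$, $I_{j}$ and $P_{j}$, and set
$z^{j}=P_{j}z^{j-1}$. By part (iii) of that lemma all $z^{j}$ are admissible and
$|z^{j}|_{\mu }^{2}\leq 2I_{j}$. Abbreviate
$d_{j}=\Vert u^{j-1}-u^{j}\Vert _{\mu }$ and $e_{j}=\lambda _{j}I_{j}$. Part (i)
reads $d_{j}+e_{j}/2\leq W_{\lambda _{j-1}}(u^{j-1})-W_{\lambda _{j}}(u^{j})$, so
\begin{equation}
\sum_{j\geq 1}\left( d_{j}+e_{j}/2\right) \leq W_{0}(t).  \label{eq budget}
\end{equation}
On the other hand
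\begin{align}
[z^{j-1},u^{j-1}]-[z^{j},u^{j}]& =[z^{j-1},u^{j-1}-u^{j}]+[z^{j-1},u^{j}-P_{j}u^{j}]
\label{eq adjoint} \\
& \leq d_{j}+\sqrt{2I_{j-1}}\cdot \tfrac{7}{2}\lambda _{j}\sqrt{I_{j}}
\label{eq two bounds} \\
& =d_{j}+7\sqrt{e_{j-1}e_{j}}\leq d_{j}+\tfrac{7}{2}(e_{j-1}+e_{j}).  \notag
\end{align}
The identity (\ref{eq adjoint}) holds because $P_{j}$ is self-adjoint. In
(\ref{eq two bounds}) the first term is bounded using
$\Vert z_{s}^{j-1}\Vert _{\ast }\leq 1$, and the second using Cauchy--Schwarz and
part (ii).

By (\ref{eq budget}) the sequence $u^{j}$ is bounded and $I_{j}\rightarrow 0$, so
$[z^{j},u^{j}]\rightarrow 0$. Summing over $j$ and using (\ref{eq budget}) again we
get
\begin{equation*}
[z,t]\leq \sum_{j\geq 1}(d_{j}+7e_{j})+\tfrac{7}{2}e_{0}\leq 14\,W_{0}(t)+
\tfrac{7}{4}\lambda _{0}|z|_{\mu }^{2}.
\end{equation*}
Now let $\lambda _{0}\rightarrow 0$.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{Theorem Domination}]
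A convex function on $E$ is an increasing limit of maxima of finitely many affine
functions, so we may assume that $f(x)=\max_{s}(\ip{x}{t_{s}}+a_{s})$ with finitely
many $s$. Let $S$ be the first index at which the maximum in $f(Z)$ is attained,
let $\mu $ be its distribution and $\cS$ the support of $\mu $. Then
$z_{s}=\E[Z|S=s]$ is admissible by Jensen's inequality, and Lemma
\ref{Lemma Iteration} gives
\begin{align*}
\E f(Z)& =[z,t]+\sum_{s}\mu _{s}a_{s} \\
& \leq \sup_{\rho }\int \sum_{s}\mu _{s}\rho _{s}(x)\left( \ip{14x}{t_{s}}
+a_{s}\right) d\nu (x)\leq \E f(14\eta ).
\end{align*}
By Proposition \ref{Proposition Score} (i) we have
$14\eta \preceq 192\,\xi \preceq 200\,\xi $.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{Theorem Decomposition}]
(i) Denote the left hand side by $R(u)$. It is continuous in $u$ and at least
$\max_{s}(\Vert t_{s}-u_{s}\Vert +a_{s})$, so it attains its infimum. To measurable
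functions $p_{s}\geq 0$ on $E$ with $\sum_{s}p_{s}=1$ associate
$\mu _{s}=\E p_{s}(G)$ and $y_{s}=\E[p_{s}(G)G]$. The set $\mathcal{C}$ of all
pairs $(\mu ,y)$ obtained in this way is convex, and it is compact, being the image
of a weak-$\ast $ compact set under a continuous map. We have
\begin{equation*}
R(u)=\max_{(\mu ,y)\in \mathcal{C}}\sum_{s}\left( \ip{y_{s}}{u_{s}}+\mu _{s}\Vert
t_{s}-u_{s}\Vert +\mu _{s}a_{s}\right) .
\end{equation*}
The sum is convex in $u$ and linear in $(\mu ,y)$, so by the minimax theorem it
suffices to bound its infimum over $u$ for fixed $(\mu ,y)$. This infimum is
$-\infty $ unless $\Vert y_{s}\Vert _{\ast }\leq \mu _{s}$ for all $s$, and in that
case it equals $\sum_{s}(\ip{y_{s}}{t_{s}}+\mu _{s}a_{s})$. In the latter case let
$S$ be a random index with $\Pr \{S=s|G\}=p_{s}(G)$. Then
$Z=\E[G|S]=y_{S}/\mu _{S}$ satisfies the hypotheses of Theorem
\ref{Theorem Domination}, and the infimum is
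\begin{equation*}
\E\left( \ip{Z}{t_{S}}+a_{S}\right) \leq \E\max_{s}\left( \ip{Z}{t_{s}}
+a_{s}\right) \leq \E\max_{s}\left( 200\ip{\xi }{t_{s}}+a_{s}\right) .
\end{equation*}

(ii) If all $a_{s}$ vanish, then $R(u)$ dominates both
$\max_{s}\Vert t_{s}-u_{s}\Vert $ and $g(\{u_{s}:s\in \cS\})$, which proves the
claim for finite $T$. For general $T$, the maps $u:T\rightarrow E$ with
$\Vert t-u(t)\Vert \leq 200\,b(T)$ for all $t$ form a compact set in the product
topology. For finite $T^{\prime }\subseteq T$ the condition
$g(u(T^{\prime }))\leq 200\,b(T)$ defines a closed subset, which is nonempty by the
finite case and shrinks as $T^{\prime }$ grows. So some $u$ satisfies all these
conditions. By separability $g(u(T))\leq 200\,b(T)$, and we take $T_{2}=u(T)$ and
$T_{1}=\{t-u(t):t\in T\}$.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{Theorem Main}]
By monotone convergence we may assume that $\cS$ is finite. The case $L=0$ is
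trivial, and otherwise we divide $\Phi $ and the $a_{s}$ by $L$ and assume $L=1$.
With $u_{s}$ as in Theorem \ref{Theorem Decomposition} (i),
\begin{align*}
\E\max_{s}\left( \ip{\xi ^{\prime }}{\Phi (t_{s})}+a_{s}\right) & \leq \E\max_{s}
\left( \ip{\xi ^{\prime }}{\Phi (u_{s})}+\Vert t_{s}-u_{s}\Vert +a_{s}\right)  \\
& \leq \E\max_{s}\left( \ip{G^{\prime }}{\Phi (u_{s})}+\Vert t_{s}-u_{s}\Vert
+a_{s}\right)  \\
& \leq \E\max_{s}\left( \ip{G}{u_{s}}+\Vert t_{s}-u_{s}\Vert +a_{s}\right)  \\
& \leq \E\max_{s}\left( 200\ip{\xi }{t_{s}}+a_{s}\right) .
\end{align*}
The first line uses $\Vert \xi ^{\prime }\Vert _{\ast }\leq 1$ and the Lipschitz
condition for $\Vert .\Vert $, and the second uses
$\xi ^{\prime }\preceq G^{\prime }$. The third is the Sudakov--Fernique inequality,
which applies by the Euclidean Lipschitz condition.
\end{proof}

\section{A negative result\label{Section negative}}

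Two simple classes give necessary conditions for any contraction inequality.

\begin{lemma}
\label{Lemma Tests}Let $X_{i}$ and $X_{i}^{\prime }$ be independent copies of
bounded centered random vectors $X$ and $X^{\prime }$, and suppose that
\begin{equation*}
\E\max_{t\in T}\sum_{i=1}^{n}\ip{X_{i}^{\prime }}{h(t_{i})}\leq \Lambda \,
\E\max_{t\in T}\sum_{i=1}^{n}\ip{X_{i}}{t_{i}}
\end{equation*}
for all $n$ and all finite sets $T$ of sequences in the domain of $h$. Then for all
$x,y$ in this domain
\begin{align*}
\E\left\vert \ip{X^{\prime }}{h(x)-h(y)}\right\vert & \leq \Lambda \,\E\left\vert
\ip{X}{x-y}\right\vert , \\
\mathrm{ess\,sup}\ip{X^{\prime }}{h(x)-h(y)}& \leq \Lambda \,\mathrm{ess\,sup}
\ip{X}{x-y}.
\end{align*}
\end{lemma}

\begin{proof}
For the first inequality take $n=1$ and $T=\{x,y\}$. For the second let $T$ consist
of the $n$ sequences which have $x$ in one place and $y$ in all others. Since the
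vectors are centered, the hypothesis becomes
$\E\max_{i}\ip{X_{i}^{\prime }}{h(x)-h(y)}\leq \Lambda \,\E\max_{i}\ip{X_{i}}{x-y}$,
and we let $n\rightarrow \infty $.
\end{proof}

If $X$ and $X^{\prime }$ are vectors of signs, the essential suprema are
$\ell _{1}$-norms. A rotation which takes a coordinate axis to the diagonal then
requires $\Lambda \geq \sqrt{K}$, as claimed in the introduction. For Haar
unitaries they are trace norms, which gives the lower bound in Corollary
\ref{Corollary Spectral}. The multiplier of a normalized norm has the whole dual
unit ball as its support, so $\mathrm{ess\,sup}\ip{\xi }{v}=\Vert v\Vert $.
Moreover, by Cauchy--Schwarz,
\begin{equation*}
|v|\geq \E\left\vert \ip{\xi }{v}\right\vert \geq \frac{\left( \E|\ip{G}{v}
|^{1/2}\right) ^{2}}{\E\max \{1,\Vert G\Vert _{\ast }\}}\geq \frac{(2/3)|v|}{2}=
\frac{|v|}{3}.
\end{equation*}
This proves Corollary \ref{Corollary Classes} (ii).\bigskip

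To refute Conjecture \ref{Conjecture False} it remains to see that $L_{d}(h)$ is
unbounded for $h(r)=|r|$. This is due to Davies \cite{Davies}, and we recall the
standard argument. Let $d=2m$, let $D$ be diagonal with entries $q,q^{2},...,q^{m}$,
where $q>1$, let $J$ be the $m\times m$ matrix of ones, and put
\begin{equation*}
A=\begin{pmatrix} D & 0 \\ 0 & -D\end{pmatrix},\qquad
B=\begin{pmatrix} 0 & J \\ J & 0\end{pmatrix}.
\end{equation*}
Then $\Vert B\Vert _{\tr}=2m$. Since $A$ is invertible, the matrix function $h$ is
differentiable at $A$, and its derivative multiplies the entries of $B$ by the
divided differences of $h$ at the eigenvalues of $A$. The result has vanishing
diagonal blocks and off-diagonal blocks $R$ and $R^{\ast }$, where
$R_{kl}=(q^{k}-q^{l})/(q^{k}+q^{l})$. Hence $L_{2m}(h)\geq \Vert R\Vert _{\tr}/m$.
As $q\rightarrow \infty $, $R_{kl}$ tends to the sign of $k-l$. By Hilbert's
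inequality the matrix with zero diagonal and remaining entries $1/(k-l)$ has
operator norm at most $\pi $, and pairing it with the limit of $R$ gives
\begin{equation*}
\Lambda _{2m}(h)\geq L_{2m}(h)\geq \frac{1}{\pi m}\sum_{k\neq l}\frac{1}{|k-l|}
\geq \frac{2}{\pi }(\ln m-1).
\end{equation*}
Since $h$ is $1$-Lipschitz, no universal constant can serve in Conjecture
\ref{Conjecture False}.

\end{document}
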